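# A Capped Spectral Gradient Projection Method Without Line Search for Monotone Gradient Equations With Convex Constraints, and the Sharp Growth Limit of Two-Point Caps

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The method MSGP of Zheng, Yang and Liang damps a spectral step according to the angle between two successive residuals. In this paper, we ask whether such two-point information can replace both the line search and the hyperplane projection. When the mapping is the gradient of a convex function, we give an explicit cap on the ratio of successive step sizes which does so. It lets the steps grow by any prescribed factor $1+\delta\in(1,2)$. The limit 2 is sharp: every positive two-point cap with growth factor at least 2 admits an unbounded sequence of iterates. The capped method converges for every solvable convex constrained equation with a continuous convex gradient. If the gradient is $L$-Lipschitz on an explicit ball, the largest admissible steps have asymptotic average at least $2\sqrt{1-\delta}/L$. The best earlier guarantee known to us for adaptive gradient methods without line search is $1/L$. For general Lipschitz monotone mappings the cap alone is insufficient, but the line search of MSGP can still be deleted if one projects onto half-spaces. The rate bounds also apply to $L_1$-norm regularized signal reconstruction.

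**INDEX TERMS** Monotone equations, spectral gradient method, projection method, adaptive step size, signal reconstruction.

## I. INTRODUCTION

We consider the system

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is monotone and $\Omega$ is non-empty, closed and convex. When $F=\nabla f$ for a convex function $f$, a solvable system (1) is a special case of

$$\min_x\ \varphi(x)=f(x)+h(x), \tag{2}$$

with $h$ the indicator function of $\Omega$.

The two-point step size of Barzilai and Borwein [2] was combined with the hyperplane projection of Solodov and Svaiter [3] by Zhang and Zhou [4], and Yu et al. [5] added convex constraints. Adapting a parameter of Awwal et al. [6], Zheng, Yang and Liang [1] multiplied the spectral step by an angle factor. Their convergence proof uses only that this factor lies between two positive constants. It is natural to ask whether the angle can itself do the work of the safeguards.

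Without safeguards, the spectral step may cycle on a strongly convex function, as Burdakov et al. [7] showed. Malitsky and Mishchenko [8], [9] obtained convergence without line search by restricting the growth of the steps, and gave in [9] a divergent example with unrestricted growth. Latafat et al. [10], [11] enlarged the admissible steps, and Zhou et al. [12] built a related method on the spectral step. The growth conditions in [8]–[11] have the form

$$t_{k+1}\le t_k\sqrt{\kappa+t_k/t_{k-1}},\qquad \kappa<2. \tag{3}$$

They allow sustained growth factors below 2, but only below $\sqrt2$ if the memory term $t_k/t_{k-1}$ is dropped. The guaranteed asymptotic average step is $1/(\sqrt2L)$ in [9] and $1/L$ in [12], where $L$ is a local Lipschitz constant. Oikonomidis et al. [13] treated locally Hölder gradients, and Ou and Themelis [14] used such conditions to safeguard spectral steps. For general monotone mappings, methods without line search include [15] and [16].

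In this paper, starting from a cancellation in the parameter of [1], we obtain the following results.

- For convex gradients, we construct a cap without memory for every growth factor in $(1,2)$. For (1), the resulting method needs only continuity of the gradient.
- For locally Lipschitz convex gradients, the largest admissible steps raise the guaranteed asymptotic average from $1/L$ to $2\sqrt{1-\delta}/L$. For small $\delta$ this approaches $2/L$, the stability limit of constant steps.
- No two-point cap with growth factor at least 2 keeps all sequences obeying it bounded. Condition (3) also fails when $\kappa>2$.
- For Lipschitz monotone mappings, the angle factor makes the line search of MSGP unnecessary.

Section II gives the cap and the algorithm, and Section III states the results. Section IV contains examples and an application, and Section V concludes. The longer proofs are in Section VI. The norm is Euclidean, and $F_k$ stands for $F(x_k)$.

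## II. ALGORITHM

For a proper closed convex function $h$ and $t>0$, let

$$\operatorname{prox}_{th}(w)=\arg\min_x\{th(x)+\tfrac12\|x-w\|^2\}.$$

If $h$ is the indicator function of $\Omega$, this is the projection $P_\Omega(w)$. We use two known facts.

**Proposition 1:** The map $\operatorname{prox}_{th}$ is non-expansive, and $x=\operatorname{prox}_{th}(w)$ holds exactly when $(w-x)/t\in\partial h(x)$.

**Proposition 2** ([17]): If $f$ is convex and differentiable on an open convex set, and $F=\nabla f$ is $L$-Lipschitz there, then on that set

$$\|F(x)-F(y)\|^2\le L\langle F(x)-F(y),x-y\rangle .$$

By continuity, Proposition 2 also applies to closed balls of positive radius.

For a displacement $s_k$ and the corresponding change $y_k$ of $F$, the parameter of [1] is $\beta_{k+1}=\theta(F_k,F_{k+1})\,\gamma_{k+1}$, where

$$\theta(u,v)=1-\frac{\mu\langle u,v\rangle^2}{\|u\|^2\max\{\|u\|,\|v\|\}^2},\qquad \gamma_{k+1}=\frac{\|s_k\|^2}{\langle y_k+\nu s_k,s_k\rangle}. \tag{4}$$

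We use the long spectral quotient, to which the estimates in the proof of [1, Lemma 5] apply. In [1], $0<\mu<1$ and $\nu>0$.

Consider the iteration without safeguards,

$$x_{k+1}=x_k-t_kF_k, \tag{5}$$

with $s_k=x_{k+1}-x_k$, and put $c_k=\langle F_k,F_{k+1}\rangle/\|F_k\|^2$. For $\nu=0$ we have $\gamma_{k+1}=t_k/(1-c_k)$, which has a pole at $F_{k+1}=F_k$. At the excluded value $\mu=1$, the angle factor cancels this pole whenever $\|F_{k+1}\|\le\|F_k\|$:

$$\beta_{k+1}=t_k\,\frac{1-c_k^2}{1-c_k}=t_k(1+c_k). \tag{6}$$

This is a multiplicative rule of hypergradient type, cf. [18]. It doubles the step when the residual is unchanged, and sets it to zero when the residual is reversed. We will see that these two values form the degenerate end of the possible range.

A *two-point cap* is a positive function $C(u,v)$, defined for $u\ne0$, which is unchanged when $u$ and $v$ undergo a common scaling or isometry. Its *growth factor* is $q=C(u,u)$, and its *reversal factor* is $p=C(u,-u)$. We call $C$ *safe* if every sequence (5) with

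$$0<t_{k+1}\le C(F_k,F_{k+1})\,t_k$$

is bounded whenever $F$ is the Lipschitz gradient of a convex function having a minimizer. Thus a safe cap can be placed over any proposed step size.

For $0<\delta<1$, we propose

$$C_\delta(u,v)=\min\Big\{1+\delta,\ \frac{\|u\|}{\|v\|}\Big(\delta\cos\omega+\sqrt{1-\delta^2\sin^2\omega}\Big)\Big\}, \tag{7}$$

where $\omega$ is the angle between $u$ and $v$, and $C_\delta(u,0)=1+\delta$. This function is positive and continuous, with $q=1+\delta$ and $p=1-\delta$. Solving a quadratic inequality shows that, for $\rho\ge0$,

$$\rho\le C_\delta(u,v)\iff \rho\le1+\delta\ \text{ and }\ \|\rho v-\delta u\|\le\|u\|. \tag{8}$$

We state the capped method for (2), which includes the projection method for (1).

**Algorithm CSGP**

*Step 1 (Initialization):* Choose $\delta\in(0,1)$, $\mu\in[0,1)$, $\nu\ge0$, $t_0>0$, and $x_0$ with $\partial h(x_0)\neq\emptyset$. Set $k=0$.

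*Step 2 (Projection):* Compute $x_{k+1}=\operatorname{prox}_{t_kh}(x_k-t_kF_k)$.

*Step 3 (Stop criterion):* If $x_{k+1}=x_k$, stop.

*Step 4 (Residual pair):* Set

$$s_k=x_{k+1}-x_k,\quad y_k=F_{k+1}-F_k,\quad u_k=-s_k/t_k,\quad v_{k+1}=u_k+y_k .$$

*Step 5 (Step size):* Use one of the following rules throughout the run, reading $\gamma_{k+1}=\infty$ if its denominator vanishes.

- Rule I: $t_{k+1}=\min\{\theta(u_k,v_{k+1})\gamma_{k+1},\ C_\delta(u_k,v_{k+1})t_k\}$.
- Rule II: $t_{k+1}=C_\delta(u_k,v_{k+1})t_k$.

*Step 6 (Update):* Increase $k$ by one and return to Step 2.

If $h=0$, then $u_k=F_k$ and $v_{k+1}=F_{k+1}$. Each iteration uses one value of $F$ and no value of $f$, and no point is rejected.

## III. CONVERGENCE ANALYSIS

If the algorithm stops, then $x_k$ solves (2) by Proposition 1. We therefore consider infinite sequences.

**Assumption 3:** $F=\nabla f$, where $f$ is convex and continuously differentiable on $\mathbb R^n$. The function $h$ is proper, closed and convex, and (2) has a solution $x^*$.

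Fix $v_0\in F_0+\partial h(x_0)$, and define

$$R=\|x_0-x^*\|+\frac{t_0\|v_0\|}{\delta},\qquad \Delta_k=\varphi(x_k)-\varphi(x^*),$$

$$D(x)=f(x^*)-f(x)-\langle F(x),x^*-x\rangle\ge0 .$$

**Assumption 4:** $F$ is $L$-Lipschitz, with $L>0$, on the closed ball with center $x^*$ and radius $R$.

Every locally Lipschitz $F$ satisfies Assumption 4. The algorithm uses neither $L$ nor $R$.

**Lemma 5:** Suppose Assumption 3 holds, and replace Step 5 by any choice $0<t_{k+1}\le C_\delta(u_k,v_{k+1})t_k$. Then

$$W_k=\|x_k-x^*\|^2+\frac2\delta t_k\Delta_k+\frac{t_k^2}{\delta^2}\|v_k\|^2$$

satisfies

$$W_{k+1}\le W_k-2t_kD(x_k)-\frac2\delta\big((1+\delta)t_k-t_{k+1}\big)\Delta_k . \tag{9}$$

Consequently $\|x_k-x^*\|\le R$, $\sum_kt_kD(x_k)<\infty$, and

$$\min_{k\le N}\Delta_k\le\frac{R^2}{2\sum_{k<N}t_k}. \tag{10}$$

The proof is in Section VI. Energies with three such terms are used in [8]–[12]. The weights chosen here make the remainder a perfect square and remove the need for memory.

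**Lemma 6:** Under Assumptions 3 and 4, Algorithm CSGP satisfies

$$C_\delta(u_k,v_{k+1})\ge\min\Big\{1+\delta,\ \frac{1-\delta}{(Lt_k-1)_+}\Big\}, \tag{11}$$

where division by zero gives $\infty$. With either rule,

$$t_k\ge t_{\min}:=\min\Big\{t_0,\ \frac{1-\delta}L,\ \frac{1-\mu}{L+\nu}\Big\}.$$

*Proof:* Put $\ell=Lt_k$. Lemma 5 and Proposition 2 give $\|y_k\|^2\le-\ell\langle y_k,u_k\rangle$. Equivalently,

$$\|v_{k+1}-(1-\ell/2)u_k\|\le(\ell/2)\|u_k\|.$$

Hence, for $\rho\ge0$,

$$\frac{\|\rho v_{k+1}-\delta u_k\|}{\|u_k\|}\le\big|\rho(1-\ell/2)-\delta\big|+\frac{\rho\ell}2=\max\{\rho-\delta,\ \delta+\rho(\ell-1)\}.$$

Now (8) gives (11). In particular, $C_\delta(u_k,v_{k+1})t_k\ge\min\{t_k,(1-\delta)/L\}$. Since $\theta\ge1-\mu$ and $\gamma_{k+1}\ge1/(L+\nu)$, the bound on $t_k$ follows by induction. □

**Theorem 7:** Suppose Assumption 3 holds, and run Algorithm CSGP with either rule.

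(a) If $h$ is the indicator function of $\Omega$ and (1) is solvable, then $x_k$ converges to a solution of (1). No Lipschitz condition is needed.

(b) For general $h$, if Assumption 4 holds, then $x_k$ converges to a solution of (2), and $\min_{k\le N}\Delta_k\le R^2/(2Nt_{\min})$.

**Theorem 8:** Suppose Assumptions 3 and 4 hold and Rule II is used. Put

$$K=\frac{1}{2\ln(1+\delta)}\,\ln^2\frac{Lt_0}{2\sqrt{1-\delta^2}} .$$

Then, for every $N>K$,

$$\sum_{k<N}t_k\ge\frac{2\sqrt{1-\delta}}L\,(N-K),\qquad \min_{k\le N}\Delta_k\le\frac{LR^2}{4\sqrt{1-\delta}\,(N-K)}. \tag{12}$$

The asymptotic average exceeds $1/L$ for every $\delta<3/4$. When $1+\delta$ is the golden ratio, which is the sustained growth allowed by (3) with $\kappa=1$, the guarantee is $(\sqrt5-1)/L$.

The next theorem gives the limits of the construction.

**Theorem 9:**

(a) A safe two-point cap with growth factor $q>1$ has reversal factor $p\le q(2-q)$. A safe two-point cap with growth factor $q>1$ exists if and only if $q<2$.

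(b) Suppose $\delta\in(0,1)$ satisfies $(1-\delta)(1+\delta)^j=1$ for an integer $j\ge2$, for example $\delta=(\sqrt5-1)/2$. Then $MC_\delta$ is not safe for any constant $M>1$.

(c) Impose the inequality in (3) with $\kappa>2$. Impose also any further positive upper bound on $t_{k+1}$, possibly depending on the whole past, which applies only when $F_{k+1}\ne F_k$. Then some sequence (5) obeying these conditions is unbounded, for a Lipschitz convex gradient on $\mathbb R$ that has a zero.

By (a), the reversal factor of $C_\delta$ is within a factor $1+\delta$ of the largest possible one. Safety concerns all steps below the cap, so the theorem does not assert that every individual rule with faster growth diverges.

We finally drop the gradient assumption and delete the line search from MSGP. Starting from $x_0\in\Omega$ and $t_0>0$, and while $F_k\neq0$, set

$$\begin{aligned}
z_k&=x_k-t_kF_k, & H_k&=\{x:\langle F(z_k),x-z_k\rangle\le0\},\\
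x_{k+1}&=P_\Omega(P_{H_k}(x_k)), & t_{k+1}&=\theta(F_k,F_{k+1})\gamma_{k+1}.
\end{aligned} \tag{13}$$

As in [1], the quotient uses the trial point: $s_k=z_k-x_k$ and $y_k=F(z_k)-F_k$.

**Theorem 10:** Let $F$ be monotone and $L$-Lipschitz on $\mathbb R^n$, and let $x^*$ solve (1). Let $0<\mu<1$, $\nu>0$ and $\bar L=L+(L+\nu)/(1-\mu)$. Then (13) stops at or converges to a solution of (1). If $\|F_k\|>\varepsilon>0$ for $1\le k\le N$, then

$$N\le\Big(1+\frac{36\bar L^2\|x_0-x^*\|^2}{\mu^2\varepsilon^2}\Big)\Big(1+\frac2\mu\ln\frac{L+\nu}{(1-\mu)\nu}\Big).$$

Theorems 7–10 are proved in Section VI.

## IV. EXAMPLES AND APPLICATION

### A. EXAMPLES

The following problems are worked out exactly. No numerical experiments are reported.

**Problem 11** (the angle factor alone is insufficient): Let $0\le\mu<1$ and $\nu\ge0$, and use (5) with $t_{k+1}=\beta_{k+1}$. We adapt the four-point cycle of [7]. Choose $S>0$ so that $e=\nu/S<1-\mu$, and put $w(c)=(1-\mu)/(1+c+e)$. The equation

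$$c(1-\mu c^2)=\frac{1-c}{w(c)}+e$$

has a root $c\in(0,1)$, since its left side is smaller at $0$ and larger at $1$. Set $a=(1-w(c))/2$ and $b=(1+w(c))/2$.

Take an odd, piecewise linear $F$ with finitely many positive slopes such that $F(a)=cS$ and $F(b)=S$. It is Lipschitz and strongly monotone. After the move $b\to a$, formula (4) gives the step size $1/(cS)$, which leads to $-b$. It then gives $w(c)/S$, which leads to $-a$. Thus $x_0=b$ and $t_0=w(c)/S$ produce the cycle $b,a,-b,-a$.

For $\mu=1$, the data $F(x)=2x$, $x_0\ne0$ and $t_0=1$ give $t_1=0$ at a point which is not a solution.

**Problem 12** (accuracy of the average step bound): For $F(x)=Lx$, $h=0$, $x_0\neq0$ and $t_0=(2-\delta)/L$, Rule II keeps the step constant. The constant $2\sqrt{1-\delta}$ in (12) is therefore accurate for this rule up to $O(\delta^2)$.

**Problem 13** (the gradient assumption is needed): Let $Q$ be the plane rotation by a small angle $\omega$. Choose $1<\rho<1/\cos\omega$ and put $F(x)=(I-\rho Q)x$. This mapping is strongly monotone. The steps $t_k=1$ give $x_{k+1}=\rho Qx_k$, which diverges from every $x_0\ne0$. For small $\omega$, these steps obey any given continuous cap with $q>1$.

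### B. APPLICATION IN SIGNAL RECONSTRUCTION

The reconstruction problem treated in [1] is

$$\min_x\ \tfrac12\|Ax-b\|^2+\tau\|x\|_1 .$$

For $\tau>0$ and $A\ne0$, it satisfies Assumptions 3 and 4 with $L=\|A\|^2$. Step 2 becomes soft thresholding, and an iteration costs one product with $A$ and one with $A^T$. From $x_0=0$, Rule II converges to a solution, and for $N>K$,

$$\min_{k\le N}\Delta_k\le\frac{\|A\|^2\big(\|x^*\|+t_0\|A^Tb\|/\delta\big)^2}{4\sqrt{1-\delta}\,(N-K)} .$$

The method requires no normalization of $A$ and no estimate of its norm.

## V. CONCLUSION

For convex gradient equations, two successive residuals carry enough information to replace both safeguards of MSGP. A two-point cap with growth factor $q>1$ can be safe exactly when $q<2$, and the limiting parameter (6) sits at the excluded endpoint. With locally Lipschitz gradients, slow growth yields average steps close to $2/L$. For general Lipschitz monotone mappings, the angle factor replaces the line search when the half-space projection is kept. Our function value bounds concern the best or an averaged iterate. The exact trade-off between growth and average step remains open.

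## VI. PROOFS OF THE MAIN RESULTS

### A. A PROOF OF LEMMA 5

*Proof:* We first derive three inequalities familiar from [9]. Put $n_k=v_k-F_k$. By Proposition 1, $n_k\in\partial h(x_k)$, $n_{k+1}=u_k-F_k$ and $v_k\in\partial\varphi(x_k)$. Monotonicity of $\partial h$ gives $\langle v_k-u_k,u_k\rangle\ge0$, so

$$\|u_k\|\le\|v_k\|. \tag{14}$$

Convexity of $\varphi$ gives

$$\Delta_{k+1}\le\Delta_k-t_k\langle v_{k+1},u_k\rangle. \tag{15}$$

Using convexity of $h$ twice, we obtain

$$\begin{aligned}
\langle n_{k+1},x_k-x^*\rangle&\ge h(x_{k+1})-h(x^*)+t_k\langle n_{k+1},u_k\rangle\\
&\ge h(x_k)-h(x^*)-t_k\langle v_k-u_k,u_k\rangle .
\end{aligned}$$

Add $\langle F_k,x_k-x^*\rangle=f(x_k)-f(x^*)+D(x_k)$, and expand $\|x_k-x^*-t_ku_k\|^2$. Since $2\langle v_k,u_k\rangle-\|u_k\|^2\le\|v_k\|^2$, we get

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2t_k\big(\Delta_k+D(x_k)\big)+t_k^2\|v_k\|^2. \tag{16}$$

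Insert (15) and (16) into $W_{k+1}$. The result is the right side of (9) plus $\delta^{-2}$ times

$$\|t_{k+1}v_{k+1}-\delta t_ku_k\|^2-\delta^2t_k^2\|u_k\|^2-(1-\delta^2)t_k^2\|v_k\|^2 .$$

This expression is non-positive by (8) and (14), which proves (9).

Since $\Delta_0\le\|v_0\|\|x_0-x^*\|$, we have $W_0\le R^2$. Both subtracted terms in (9) are non-negative, so boundedness and summability follow.

Put $w_k=(1+\delta)t_k-t_{k+1}$ for $k<N$, and $w_N=t_N$. Summing (9) gives

$$\frac2\delta\sum_{k\le N}w_k\Delta_k\le R^2,\qquad \sum_{k\le N}w_k=t_0+\delta\sum_{k<N}t_k .$$

This proves (10). By convexity, the same bound holds for the average of the iterates with weights $w_k$. □

### B. A PROOF OF THEOREM 7

*Proof:* It suffices to show that every cluster point is a solution. Indeed, let $x'$ and $x''$ be two such points. By (9), the energies formed with $x'$ and with $x''$ both converge, and so does their difference $\|x_k-x'\|^2-\|x_k-x''\|^2$. Its limits along the two subsequences are $\mp\|x'-x''\|^2$. Hence $x'=x''$.

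(a) A solution of (1) minimizes $f$ on $\mathbb R^n$, so (1) and (2) have the same solutions. Suppose a cluster point $\bar x$ has $F(\bar x)\ne0$. Then $f(\bar x)>f(x^*)$. Also $D(\bar x)>0$, since otherwise $x^*$ would minimize $f-\langle F(\bar x),\cdot\rangle$, giving $F(\bar x)=F(x^*)=0$.

Choose a ball $U$ centered at $\bar x$ on which $D\ge D(\bar x)/2$. Lemma 5 gives $\sum_{k:\,x_k\in U}t_k<\infty$. Since $\|s_k\|\le t_k\|F_k\|$, the steps taken from $U$ have finite total length. As $\bar x$ is a cluster point, the sequence eventually stays in $U$ and converges to $\bar x$. In particular, $t_k\to0$ and $y_k\to0$.

The bound $\|v_{k+1}\|\ge\Delta_{k+1}/R$ keeps $\|v_{k+1}\|$ away from zero, so $\|y_k\|/\|u_k\|\to0$. Hence $C_\delta(u_k,v_{k+1})\to1+\delta$, and

$$\frac{\theta(u_k,v_{k+1})\gamma_{k+1}}{t_k}\ge\frac{1-\mu}{\|y_k\|/\|u_k\|+\nu t_k}\to\infty .$$

With either rule, $t_k$ is eventually increasing. This contradicts $t_k\to0$.

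(b) The rate follows from (10) and Lemma 6. Put

$$\psi(x)=f(x)-f(x_k)-\langle F_k,x-x_k\rangle,\qquad g=\nabla\psi(x^*)=F(x^*)-F_k .$$

The point $x^*-g/L$ lies in the ball of Assumption 4, so

$$0\le\psi(x^*-g/L)\le D(x_k)-\|g\|^2/(2L).$$

Lemmas 5 and 6 now give $\sum\|F_k-F(x^*)\|^2<\infty$, and thus $\sum\|y_k\|^2<\infty$.

Monotonicity gives $\langle u_k,y_k\rangle\le0$. Together with (14), this yields $\|v_{k+1}\|^2\le\|v_k\|^2+\|y_k\|^2$. Therefore $\|v_k\|$ has a limit $r$, and $\langle v_{k+1},u_k\rangle\to r^2$. If $r>0$, then (15) and Lemma 6 force $\Delta_k\to-\infty$, which is impossible.

Hence $\Delta_k\le R\|v_k\|\to0$. By lower semicontinuity, every cluster point solves (2). □

### C. A PROOF OF THEOREM 8

*Proof:* Put $\ell_k=Lt_k$, $\sigma=\ln(1+\delta)$ and $\xi_k=\ln\big(\ell_k/(2\sqrt{1-\delta})\big)$. We always have $\xi_{k+1}-\xi_k\le\sigma$. If this inequality is strict, then (11) gives $\ell_k>1$ and

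$$\ell_k\ell_{k+1}\ge(1-\delta)\frac{\ell_k^2}{\ell_k-1}\ge4(1-\delta),$$

that is, $\xi_k+\xi_{k+1}\ge0$. In both cases,

$$(\xi_{k+1}-\xi_k-\sigma)(\xi_{k+1}+\xi_k)\le0 .$$

Equivalently,

$$(\xi_{k+1}-\sigma/2)^2\le(\xi_k-\sigma/2)^2+2\sigma\xi_k .$$

Summation gives $\sum_{k<N}\xi_k\ge-(\xi_0-\sigma/2)^2/(2\sigma)=-K$. The inequality $e^{\xi}\ge1+\xi$ now gives the first bound in (12), and (10) gives the second. □

### D. A PROOF OF THEOREM 9

*Proof:* We use $F(x)=\max\{-1,\min\{x,1\}\}$ on $\mathbb R$.

Let $a_0=1,a_1,\dots,a_j$ be positive, and put $S=\sum_{i<j}a_i$. Suppose $\lambda>1$ satisfies $\lambda S<a_j$, and set $\alpha=(1+\lambda)/(S+a_j)$. Then $\alpha S<1$.

Start at a point $d\ge1/(1-\alpha S)$ and take the step sizes $\alpha da_0,\dots,\alpha da_j$. Every one of these steps starts in $[1,\infty)$, where $F=1$, and the last ends at $-\lambda d$. We call this a run. By symmetry, a run from $-d$ ends at $\lambda d$.

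For a cap with $q>1$, take $a_i=q^i$. The inequality $S<a_j$ is then equivalent to $(2-q)q^j<1$. When runs are repeated, the ratio of successive step sizes is $q$ within a run and $\lambda q^{-j}$ at each reversal. Taking $\lambda$ close to 1, we see that the cap is not safe if

$$(2-q)q^j<1<pq^j\quad\text{for some integer }j\ge0. \tag{17}$$

(a) Suppose $p>q(2-q)$, and take the least $j\ge0$ with $pq^j>1$. If $j=0$, then (17) holds because $q>1$. Otherwise $(2-q)q^j<pq^{j-1}\le1$, and (17) holds again. Thus safety implies $0<p\le q(2-q)$, and hence $q<2$. Conversely, $C_{q-1}$ is safe for $1<q<2$ by Lemma 5.

(b) For $q\ge1$, the function $(2-q)q^j$ first increases and then decreases. It equals 1 at both $1$ and $1+\delta$, so it is less than 1 at $q=M(1+\delta)$. With $p=M(1-\delta)$, we have $pq^j=M^{j+1}>1$. Hence (17) holds.

(c) Put $\rho_1=\sqrt\kappa$, $\rho_{i+1}=\sqrt{\kappa+\rho_i}$ and $a_i=\rho_1\cdots\rho_i$. These ratios are admissible within a run, whatever preceded it. They increase to $\rho=(1+\sqrt{1+4\kappa})/2>2$, so $S/a_j\to1/(\rho-1)$ as $j\to\infty$.

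Fix $\lambda\in(1,\rho-1)$. Then $\alpha S\to(1+\lambda)/\rho<1$ and $\alpha\to0$. Thus all sufficiently long runs are available from all sufficiently large $d$. Choose each run long enough that its first step $\alpha d$ meets the bounds imposed at the reversal. The distance from zero is multiplied by $\lambda$ in every run. □

### E. A PROOF OF THEOREM 10

*Proof:* For $k\ge1$, (4) gives $\Gamma_1\le t_k\le\Gamma_2$, where $\Gamma_1=(1-\mu)/(L+\nu)$ and $\Gamma_2=1/\nu$. Let $r_k=\operatorname{dist}(x_k,H_k)$. By monotonicity, every solution lies in $H_k$. Hence, as in [3], [5],

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-r_k^2,\qquad\|x_{k+1}-x_k\|\le r_k. \tag{18}$$

Put $c_k=\langle F(z_k),F_k\rangle/\|F_k\|^2$. Then $\gamma_{k+1}=t_k/(1-c_k+\nu t_k)$. Since $\|F(z_k)\|\le(1+Lt_k)\|F_k\|$, we also have $r_k\ge(c_k)_+\|F_k\|/\bar L$ for $k\ge1$.

Let $\eta=\mu/6$, and call $k\ge1$ idle if $r_k\le\eta\|F_k\|/\bar L$. At an idle index, $c_k\le\eta$ and $\|F_{k+1}-F_k\|\le\eta\|F_k\|$. The latter inequality implies

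$$\langle F_k,F_{k+1}\rangle\ge(1-\eta)\|F_k\|\max\{\|F_k\|,\|F_{k+1}\|\}.$$

Therefore

$$\frac{t_{k+1}}{t_k}\le\frac{1-\mu(1-\eta)^2}{1-\eta}\le\frac{1-\mu+2\eta}{1-\eta}\le1-\frac\mu2 .$$

So at most $J=(2/\mu)\ln(\Gamma_2/\Gamma_1)$ consecutive indices are idle.

Suppose $\|F_k\|>\varepsilon$ for $1\le k\le N$. By (18), at most $P=\bar L^2\|x_0-x^*\|^2/(\eta\varepsilon)^2$ of these indices are not idle. Thus $N\le(P+1)(J+1)$, as claimed.

For an infinite sequence, this gives $\liminf\|F_k\|=0$, so some cluster point solves (1). Applying (18) to that point proves convergence of the whole sequence. □
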